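# Queue Length Regret over Multiple Hops: The Price of Finite Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online channel scheduling on a path of $n$ non-interfering links. Each link has $N\ge2$ channels whose rates are set by an oblivious adversary, and it observes only the channel that it uses. The source buffer is infinite, each relay holds at most $b$ units of data, and a full relay blocks the link that feeds it. The *queue length regret* is the largest excess of the total backlog, within $T$ slots, over that of any static channel assignment. No stability assumption is made.

For one link, the minimax regret is known to grow as $\sqrt T$, up to logarithmic factors. We prove that, for fixed $N$ and $n\le T\le bN^{n-1}$, the minimax regret on a path is
$$\tilde\Theta\big(\sqrt{nT}+T/\sqrt b\big).$$
Thus, with any fixed buffer size, it grows almost linearly for a time that is exponential in the number of hops. Links that learn independently and never look at a queue attain this rate, while the lower bound holds for every centralized, queue-aware policy. For general $N$ and $nN\le T\le bN^{n-1}$, the rate is $\tilde\Theta(\sqrt{nNT}+T/\sqrt b)$, except that a gap of at most $\sqrt N$ remains when $nb<T<n^2b^{5/2}$. The almost linear growth requires both finite buffers and bandit feedback: with full feedback, regret $O(n\sqrt{T\ln N})$ is achievable for every $b$.

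## I. Introduction

A wireless transmitter that must learn the quality of its channels pays for its mistakes in backlog. In stochastic models with a stabilizing channel, this cost disappears over time [3], [4]. Krishnakumar and Sinha [1] dropped both stationarity and stability. They used the Lindley recursion to bound the queue length regret of a single link by its bandit regret over all sub-intervals, and obtained the bound $\tilde O(\sqrt NT^{3/4})$. An earlier use of this recursion in regret analysis appears in [5]. Lee and Kim [2] recently attained the optimal order $\tilde O(\sqrt{NT})$. Hence, on a single link, controlling the backlog is no harder than the ordinary Multi-Armed Bandit (MAB) problem.

The guarantee in [1] holds for every arrival sequence, including the output of another learning link. This suggests that a whole network could be assembled from such links. Existing guarantees for learning in networks assume stationarity and spare capacity [6], or restrict the adversary so that some reference policy keeps the queues small [7], [8]. They also assume unlimited buffers. When relay buffers are finite and no data may be dropped, a slow link stalls its predecessors as well as its successors.

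In this paper, we ask how much backlog must be paid for learning on a multi-hop path. Our contributions are as follows.

1. We show that independent weakly adaptive MAB policies achieve regret $\tilde O(\sqrt{nNT}+T\sqrt{N/b})$ without communication or queue information (Theorem 2).
2. Our main technical result is that the term linear in $T$ cannot be avoided. Every policy has worst-case regret $\tilde\Omega(T/\sqrt b)$ whenever $T\le bN^{n-1}$ (Theorem 3). About $\log_NT$ hops suffice for this.
3. We give a centralized polynomial-time policy with regret $\tilde O(\sqrt{nNT}+T/\sqrt b+n^2b^2)$. Its linear term has no polynomial dependence on $n$ or $N$ (Theorem 4).
4. We show that full feedback removes the linear term for every buffer size (Theorem 5).

The closest earlier lower bound is that of Chen, Han and Wang [9], for combinatorial bandits whose reward is a non-linear function of a sum of $K$ arms. They also hide a subset that can be detected only by guessing all of it. Their learner sees one aggregate reward, and the dependence of their constant on $K$ is unspecified. Our learner sees the rate on every link, and it can sample many channels before a buffer fills. We therefore need an explicit construction that hides information from such a learner and has the correct dependence on $b$. The standard tools that we use are credited where they appear.

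## II. Problem Formulation

Data travels from a source to a destination over links $1,\dots,n$. Relay $v$ lies between links $v$ and $v+1$ and has capacity $b\in\{1,2,\dots\}\cup\{\infty\}$. On slot $t$, an amount $A(t)\ge0$ joins the infinite source buffer. Each link $v$ selects a channel $J_v(t)\in[N]$ and obtains the rate $s_v(t)=S_{v,J_v(t)}(t)$. All links may transmit simultaneously.

Let $D_0(t)=\sum_{\tau\le t}A(\tau)$. Let $D_v(t)$ be the amount that has crossed link $v$ by the end of slot $t$, with $D_v(0)=0$. As in the Lindley recursion, data may be forwarded on the slot in which it arrives. The links forward as much as possible, so $(D_v(t))_{v\in[n]}$ is the largest vector satisfying
$$D_v(t)\le D_v(t-1)+s_v(t),\qquad D_v(t)\le D_{v-1}(t),\qquad D_v(t)\le D_{v+1}(t)+b,$$
where the last constraint is absent for $v=n$. Put $s_0=A$ and $\infty\cdot0=0$. Chaining the constraints gives
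$$D_v(t)=\min_{0\le u\le n}\big\{D_u(t-1)+s_u(t)+b(u-v)^+\big\},\qquad v\in[n],\tag{1}$$
since the right-hand side is itself feasible. The total backlog is $Q(t)=D_0(t)-D_n(t)$. For $n=1$, this is the model of [1].

*Assumption:* We take $N,T\ge2$. The arrivals and the rates $S_{v,i}(t)\in[0,1]$ are fixed in advance and are otherwise arbitrary.

*Feedback model:* At the end of slot $t$, link $v$ learns $s_v(t)$, using a dummy packet if necessary. It learns nothing about its other channels. A general policy may pool the past observations of all links, together with all past arrivals and buffer levels.

### Performance metric: Queue Length Regret

A *static assignment* $\sigma\in[N]^n$ always uses channel $\sigma_v$ on link $v$. Superscripts indicate the policy or assignment in use. The regret of a policy $\pi$ and the minimax regret are
$$R^\pi(T)=\max_{t\in[T]}\max_{\sigma}\big(Q^\pi(t)-Q^\sigma(t)\big),\qquad \mathcal R(T)=\inf_\pi\sup_{A,S}\mathbb E\,R^\pi(T).$$
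We have $0\le R^\pi(T)\le T$: take $t=1$ and $\sigma=J(1)$ for the first inequality, and use $D_n^\sigma(t)\le t$ for the second. A tilde hides factors polynomial in $\ln T$.

**Theorem 1.** *Suppose that $T\le bN^{n-1}$, and let*
$$\Phi=\min\big\{T,\ \sqrt{nNT}+T/\sqrt b\big\}.$$
*Then $\mathcal R(T)=\tilde\Omega(\Phi)$ and $\mathcal R(T)=\tilde O(\sqrt N\,\Phi)$. If, in addition, $T\le nb$ or $T\ge n^2b^{5/2}$, then $\mathcal R(T)=\tilde\Theta(\Phi)$.*

The proof is completed in Section V. Taking $T=N^{n-1}$ and $n\to\infty$ gives the following consequence.

*Corollary:* Fix $N\ge2$, $b<\infty$ and $\epsilon>0$. No policy guarantees regret $\mathrm{poly}(n)\,T^{1-\epsilon}$ for all $n$ and $T$.

| Reference | Links | Relay buffers | Feedback | Conditions | Regret |
|---|---|---|---|---|---|
| [1] | $1$ | none | bandit | none | $\tilde O(\sqrt NT^{3/4})$ |
| [2] | $1$ | none | bandit | none | $\tilde O(\sqrt{NT})$ |
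| **This work** | $n$ | $\infty$ | bandit | $T\ge nN$ | $\tilde\Theta(\sqrt{nNT})$ |
| **This work** | $n$ | $b$ | bandit | $N$ fixed, $n\le T\le bN^{n-1}$ | $\tilde\Theta(\sqrt{nT}+T/\sqrt b)$ |
| **This work** | $n$ | $b$ | bandit | $nNb+n^2b^{5/2}\le T\le bN^{n-1}$ | $\tilde\Theta(T/\sqrt b)$ |
| **This work** | $n$ | any | full | none | $O(n\sqrt{T\ln N})$ |

*Table I: Queue length regret against an oblivious adversary, without stability assumptions.*

## III. A Decentralized Scheduling Algorithm

We first extend the interval formula used in [1] to a path. A *walk* on an interval $I$ is a sequence of links $g=(g_t)_{t\in I}$. A *run* of $g$ is a maximal sub-interval on which it is constant. Define the cost of a walk and the capacity of an interval by
$$c(g)=\sum_{t\in I}s_{g_t}(t)+b\sum_{t:\ t,t+1\in I}(g_t-g_{t+1})^+,\qquad C(I)=\min_gc(g),$$
with $C(\emptyset)=0$. Representations of the following kind are classical in min-plus algebra and in the theory of queues with blocking [10], [11]. The Appendix contains a proof.

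**Lemma 1.** *For all arrivals and rates, the following hold.*

*(a) $D_n(t)=\min_{0\le t'\le t}\{D_0(t')+C((t',t])\}$.*

*(b) $C(I)\le|I|$, and an optimal walk on $I$ has at most $n+2|I|/b$ runs.*

Apply part (a) to both $\pi$ and $\sigma$, using the $t'$ that is optimal for $\pi$. The arrivals cancel, and we obtain
$$R^\pi(T)\le\max_{I\subseteq[T]}\max_\sigma\big(C^\sigma(I)-C^\pi(I)\big).\tag{2}$$

Write $\ell_{v,i}(t)=1-S_{v,i}(t)$ for the losses. Both of our bandit policies use the fixed-share update [12]. It maps a distribution $p$ on $[N]$ and a vector $x\ge0$ to
$$\mathrm{FS}_\eta(p,x)_i=\Big(1-\frac1T\Big)\frac{p_ie^{-\eta x_i}}{\sum_jp_je^{-\eta x_j}}+\frac1{NT}.$$
Its standard interval guarantee is also proved in the Appendix.

**Lemma 2.** *Let $p_1$ be uniform and $p_{k+1}=\mathrm{FS}_\eta(p_k,x_k)$. For every interval $\mathcal K\subseteq[T]$ and every $i$,*
$$\sum_{k\in\mathcal K}\big(\langle p_k,x_k\rangle-x_{k,i}\big)\le\frac{\ln(4NT)}\eta+\frac\eta2\sum_{k\in\mathcal K}\sum_jp_{k,j}x_{k,j}^2.$$

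Throughout, $\delta\in(0,1)$ and $\Lambda=\ln(4nNT^2/\delta)$. In Algorithm 1, each link runs a version of Neu's Exp3-SIX [13].

> **Algorithm 1: Independent weakly adaptive learning (at link $v$)**
>
> 1. **Parameters:** $K=n+2T/b$ and $\eta=\min\{1/N,\sqrt{2K\Lambda/(NT)}\}$. Let $p_1$ be uniform.
> 2. On slot $t$, draw $J_v(t)\sim p_t$ and observe $s_v(t)$.
> 3. Set $x_{t,i}=\ell_{v,i}(t)\mathbf 1(J_v(t)=i)/(p_{t,i}+\eta)$ and $p_{t+1}=\mathrm{FS}_\eta(p_t,x_t)$.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 1 satisfies*
$$R^\pi(T)\le6\sqrt{NT(n+2T/b)\Lambda}.$$

*Proof:* If $\eta=1/N$, the bound exceeds $T$. Hence assume $\eta<1/N$. The inequality $z/(1+z)\le\ln(1+z)$, with $z=\eta\ell/p$, gives
$$\exp\Big(\frac{\eta\ell}{p+\eta}\Big)\le1+\frac{\eta\ell}p,\qquad\ell\in[0,1].\tag{3}$$
Thus, at link $v$, the variable $\exp(\eta x_{t,i}-\eta\ell_{v,i}(t))$ has conditional mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$,
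$$\sum_{t\in I}x_{t,i}\le\sum_{t\in I}\ell_{v,i}(t)+\frac\Lambda\eta$$
for all links, channels and intervals. The loss incurred on slot $t$ equals $\sum_j(p_{t,j}+\eta)x_{t,j}$, and $p_{t,j}x_{t,j}^2\le x_{t,j}$. Lemma 2 and $\eta\le1/N$ now give
$$\sum_{t\in I}\big(S_{v,i}(t)-s_v(t)\big)\le\frac{2\Lambda}\eta+\frac{3\eta}2\sum_{t\in I}\sum_jx_{t,j}\le\frac{4\Lambda}\eta+2\eta N|I|.\tag{4}$$

Fix $I$ and $\sigma$ in (2), and let $g$ attain $C^\pi(I)$. Then $C^\sigma(I)-C^\pi(I)\le c^\sigma(g)-c^\pi(g)$. The terms involving $b$ cancel, leaving one sum of the form (4) for each run of $g$. There are at most $K$ runs, so the total is at most
$$4K\Lambda/\eta+2\eta NT=4\sqrt{2K\Lambda NT}.\qquad\blacksquare$$

*Remark (Other topologies):* Replace $b(u-v)^+$ in (1) by any $d(u,v)\in[0,\infty]$ with $d(v,v)=0$. This covers multicast trees, fork-join networks and window flow control. Suppose that every cycle through two or more links has average cost at least $b/2$ per step. The moves of a walk split into cycles and one simple path, so a walk of cost at most $T$ has at most $n+2T/b$ runs. The same proof then gives the bound of Theorem 2 for $\max_{v,t,\sigma}(D_v^\sigma(t)-D_v^\pi(t))$.

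## IV. Lower Bound

Theorem 2 charges a learning cost on every run, although the benchmark never changes its channels. One might expect coordination, or a longer memory, to remove the resulting linear term. We now show that neither does.

**Theorem 3.** *(a) For every $b$, we have $\mathcal R(T)\ge\frac1{40}\min\{T,\sqrt{nNT}\}$.*

*(b) There is a universal constant $c_0>0$ such that, for $b<\infty$ and every integer $1\le m\le n-1$,*
$$\mathcal R(T)\ge\frac{c_0}{m^{7/2}\ln N}\min\Big\{\frac T{\sqrt b},\ \sqrt{N^mT}\Big\}.$$

In both parts, $A(t)=1$ for all $t$. By Lemma 1, $D_n(t)=C([t])$, because a walk can be extended backwards at a cost of at most one per slot. We draw the rates in advance from a distribution that does not depend on the policy. It therefore suffices to consider deterministic policies.

*Proof of part (a):* We use [14, Theorem 5.1]. For every horizon $h$, it provides a distribution on reward sequences in $[0,1]^N$ under which every bandit algorithm has expected regret at least $\frac1{20}\min\{h,\sqrt{Nh}\}$ against the best arm.

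Let $n'=\min\{n,T\}$, and form $n'$ epochs of length $h=\lfloor T/n'\rfloor\ge T/(2n')$. In epoch $v$, give link $v$ an independent copy of this instance, and set all other rates to one. The walk that stays at link $v$ during epoch $v$ never descends, and it takes the smallest rate on every slot. Hence it is optimal under every policy. The regret at time $n'h$ is thus a sum of $n'$ bandit regrets, whose expectation is at least $\frac1{40}\min\{T,\sqrt{nNT}\}$. ∎

Part (b) takes four steps. We first make the throughput a concave function of a sum of random signs contributed by $m$ links. We then correlate the signs of one assignment so that its throughput increases. Next, we show that this correlation can be detected only by guessing all $m$ channels. Finally, we compare the backlogs.

### A. A frame with non-linear throughput

Put $L=2bm$ and $\kappa=1/(4m)$, so that $\kappa L=b/2$. A *frame* has $F=(4m+1)b$ slots, divided into the five phases of Table II. Every rate not listed equals one. A listed constant rate applies to all channels of that link.

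| Phase | Slots | Rates |
|---|---|---|
| Load | $b$ | link $1$: $\frac12$; link $m+1$: $0$ |
| Random | $m$ segments of $2b$ | in segment $v$, channel $i$ of link $v$: $\frac12+\kappa\xi_{t,i}$; link $m+1$: $\frac12$ |
| Top-up | $b$ | link $m$: $\frac12$; link $m+1$: $0$ |
| Fill | $(m-1)b$ | links $m$ and $m+1$: $0$ |
| Flush | $mb$ | link $1$: $0$ |

*Table II: One frame. Here $\xi_{t,i}\in\{-1,1\}$, and $t\in[L]$ indexes the random phase.*

Let $v(t)$ be the segment containing $t$, and let $j_t$ be the channel chosen by link $v(t)$ on that slot. Put $X=\sum_{t=1}^L\xi_{t,j_t}$ and $X^-=\max\{0,-X\}$.

**Lemma 3.** *A frame that starts with empty relays ends with empty relays and delivers exactly $2mb-\kappa X^-$ units.*

*Proof:* Links beyond $m+1$ always have rate one, so relays beyond $m$ stay empty. Also, a link is never short of data when all earlier links have rate one. Indeed, the terms $u<v$ in (1) are then at least $D_v(t-1)+1$.

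After the load phase, relay $m$ holds $b/2$, and the other relays are empty.

During segment $v$, link $v$ is not short of data, and relays $v,\dots,m-1$ remain empty. Its output therefore passes directly to relay $m$, whose level changes by $\kappa\xi_{t,j_t}$ per slot. Since $\kappa L=b/2$, this level stays in $[0,b]$. Thus link $v$ is never blocked, and link $m+1$ always uses its full rate. The phase delivers $L/2=mb$ units and leaves $b/2+\kappa X$ at relay $m$.

The top-up phase raises this level to $\min\{b,b+\kappa X\}=b-\kappa X^-$. In the fill phase, relays $1,\dots,m-1$ together gain one unit per slot until all are full. The relays then hold $mb-\kappa X^-$ in total. The flush phase admits nothing and delivers all of this amount. ∎

### B. Planting a good assignment

Let $M=\lfloor T/F\rfloor$, and assume for now that $M\ge1$. We use $M$ consecutive frames, and set all later rates to zero. Under the reference law $\mathbb P_0$, all signs are independent and uniform.

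For $\sigma\in[N]^m$, let $X^\sigma=\sum_t\xi_{t,\sigma_{v(t)}}$. The channels assigned to the remaining links are irrelevant. Define $\alpha$ and $\omega\in(0,\pi/2)$ by
$$\alpha=\tfrac18\min\big\{1,\sqrt{N^m/M}\big\},\qquad\cos^b\omega=N^{-2m}.$$
Under $\mathbb P_\sigma$, the frames are independent, and the signs in each frame have density
$$1+\alpha\big(\cos(\omega X^\sigma)-\cos^L\omega\big)\tag{5}$$
with respect to the uniform law. This function lies in $[\frac12,2]$. It has mean one because $\mathbb E_0\cos(sX^\sigma)=\cos^Ls$ for every $s$. The adversary draws $\sigma$ uniformly and then samples from $\mathbb P_\sigma$.

The density (5) is a soft version of a parity constraint. Periodicity along a hidden direction also underlies the continuous LWE problem [15].

**Lemma 4.** *Let $\mu=\mathbb E_0(X^\sigma)^-$ and $\theta=\alpha/(140m^2\ln N)$. Then $\mathbb E_\sigma(X^\sigma)^-\le\mu-\theta\sqrt L$.*

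*Proof:* The variable $X^\sigma$ is symmetric under both laws, so its negative part has half the mean of $|X^\sigma|$. The identity $|x|=\frac2\pi\int_0^\infty s^{-2}(1-\cos sx)\,ds$ gives
$$\mu-\mathbb E_\sigma(X^\sigma)^-=\frac\alpha\pi\int_0^\infty\frac{f(s)}{s^2}\,ds,$$
where
$$f(s)=\mathrm{Cov}_0(\cos sX^\sigma,\cos\omega X^\sigma)=\frac{\cos^L(s+\omega)+\cos^L(s-\omega)}2-(\cos s\cos\omega)^L.$$
The number $\cos s\cos\omega$ is the average of $\cos(s+\omega)$ and $\cos(s-\omega)$. Since $L$ is even, $z\mapsto z^L$ is convex. Hence $f\ge0$ everywhere.

For $|u|\le L^{-1/2}$, we have $\cos^Lu\ge(1-\frac1{2L})^L\ge\frac12$. On the other hand, $\cos^L\omega\le\frac1{16}$. It follows that $\omega>L^{-1/2}$, and that $f\ge\frac14-\frac1{16}$ on $[\omega-L^{-1/2},\omega]$. Therefore
$$\mu-\mathbb E_\sigma(X^\sigma)^-\ge\frac{3\alpha\sqrt L}{16\pi\,\omega^2L}.$$
Finally, $\cos\omega\le e^{-\omega^2/2}$ gives $\omega^2L\le8m^2\ln N$, and $128\pi/3<140$. ∎

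### C. The planted assignment is hidden

Everything that a deterministic policy observes, including all buffer levels, is a function of the signs $\xi_{t,j_t}$ that it has sampled. Let $P_0$ and $P_\sigma$ be the laws of these $ML$ signs under $\mathbb P_0$ and $\mathbb P_\sigma$. For every policy, $P_0$ is uniform.

**Lemma 5.** *$N^{-m}\sum_\sigma\mathrm{TV}(P_0,P_\sigma)\le\frac14$.*

*Proof:* Condition on the observations before a given frame. A sequence $y\in\{-1,1\}^L$ of observations in that frame determines the choices $j_1,\dots,j_L$. Observing $y$ is exactly the event that $\xi_{t,j_t}=y_t$ for all $t$.

Let $U_\sigma$ be the number of slots with $j_t\ne\sigma_{v(t)}$. Averaging (5) over the $U_\sigma$ unobserved terms of $X^\sigma$ shows that $y$ has probability $2^{-L}(1+z_\sigma)$ under $P_\sigma$, where
$$z_\sigma=\alpha\Big[(\cos\omega)^{U_\sigma}\cos\Big(\omega\sum_{t:\,j_t=\sigma_{v(t)}}y_t\Big)-\cos^L\omega\Big].$$
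In particular, $|z_\sigma|\le2\alpha(\cos\omega)^{U_\sigma}\le\frac14$.

If $U_\sigma<b$, then the policy chose $\sigma_v$ on a strict majority of the slots of every segment $v$. For each $y$, this can hold for at most one $\sigma$. Consequently,
$$\sum_\sigma z_\sigma^2\le4\alpha^2\big(1+N^m\cos^{2b}\omega\big)\le8\alpha^2.$$

Under $P_0$, the conditional mean of $z_\sigma$ is zero. Also, $-\ln(1+z)\le-z+z^2$ for $|z|\le\frac12$. The chain rule over the frames yields
$$N^{-m}\sum_\sigma\mathrm{KL}(P_0\|P_\sigma)\le\frac{8\alpha^2M}{N^m}\le\frac18.$$
Pinsker's and Jensen's inequalities complete the proof. ∎

### D. Proof of Theorem 3(b)

Let $Y^\pi$ and $Y^\sigma$ be the sums of $X^-$ over the $M$ frames, under the policy and under the planted assignment. Lemma 3 gives
$$R^\pi(T)\ge\kappa(Y^\pi-Y^\sigma).$$
Put $\Delta=M\theta\sqrt L$, and first suppose that $M\theta^2\ge108$.

Under $P_0$, the variable $Y^\pi$ is a sum of $M$ independent terms with mean $\mu$ and variance at most $L$. Under $\mathbb P_\sigma$, the variable $Y^\sigma$ is a sum of $M$ independent terms with mean at most $\mu-\theta\sqrt L$ and variance at most $2L$. Chebyshev's inequality gives
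$$P_0\big(Y^\pi<M\mu-\tfrac13\Delta\big)+\mathbb P_\sigma\big(Y^\sigma>M\mu-\tfrac23\Delta\big)\le\frac{27}{M\theta^2}\le\frac14.$$
The first event depends only on the observed signs. By Lemma 5, replacing $P_0$ by $P_\sigma$ increases its probability by at most $\frac14$, on average over $\sigma$. Hence, against our adversary, $Y^\pi-Y^\sigma\ge\Delta/3$ with probability at least $\frac12$. Since regret is non-negative, $\mathcal R(T)\ge\kappa\Delta/6$.

If $M\theta^2<108$, then $\kappa\Delta\le\frac14\sqrt{108ML}\le3\sqrt T$. Part (a) gives $\mathcal R(T)\ge\sqrt T/40\ge\kappa\Delta/120$.

In both cases, substituting the parameters shows that, for a universal constant $c_1>0$,
$$\mathcal R(T)\ge\frac{c_1\sqrt b}{m^{5/2}\ln N}\min\big\{M,\sqrt{N^mM}\big\}.$$
The claim follows from $M\ge T/(10mb)$. Finally, if $M=0$, then $T/\sqrt b\le\sqrt{5mT}$, and the claim follows from part (a). ∎

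*Remark (Stability does not help):* Suppose that $M\theta^2\ge108$. Replace the arrivals by one batch of size $2mb-\kappa\mu+\frac23\kappa\theta\sqrt L$ at the start of each frame. The flush phase still empties the relays. By Lemma 1, a frame delivers the smaller of $2mb-\kappa X^-$ and the available data. The backlog of the planted assignment at frame boundaries therefore follows a Lindley recursion with bounded i.i.d. increments of negative mean, and is stable. The bound on $Y^\pi$ still applies, so the policy has backlog at least $\kappa\Delta/3$ after $M$ frames with probability at least $\frac12$.

## V. A Centralized Algorithm for Many Channels

The linear terms in Theorems 2 and 3 differ by a factor $\sqrt N$. To remove it, we train each link only on the slots in which it was the bottleneck, and retain what it learns from one run to the next.

The optimal walk identifies these slots. However, it is computed from the same samples that are used to estimate the losses, which can bias the estimates. We instead draw a nearly optimal walk with the exponential mechanism of McSherry and Talwar [16]. The use of such a mechanism to control selection bias comes from adaptive data analysis [17].

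Let $b<\infty$, and divide time into consecutive windows $I_1,I_2,\dots$ of length $W$. Suppose that the complete windows inside an interval $I\subseteq[T]$ are indexed by $\mathcal K$. Then
$$C^\sigma(I)-C^\pi(I)\le\sum_{k\in\mathcal K}\big(C^\sigma(I_k)-C^\pi(I_k)\big)+2W+\frac{nbT}W.\tag{6}$$
Indeed, restricting a walk to the windows gives $C^\pi(I)\ge\sum_{k\in\mathcal K}C^\pi(I_k)$. For $\sigma$, concatenate optimal walks at a cost of at most $nb$ per junction. Then extend the result, without moving, over the at most $2W$ remaining slots.

Let $\Gamma_k$ be the set of walks on $I_k$ with at most $3W/b$ runs.

> **Algorithm 2: Learning along a sampled bottleneck walk**
>
> 1. **Parameters:** $W=\lceil nb^{3/2}\rceil$, $\beta=1/(2\sqrt b)$ and $\eta=\sqrt{n/((W+N)T)}$. Let each $p_{1,v}$ be uniform.
> 2. During window $k$, draw $J_v(t)\sim p_{k,v}$ independently for all links and slots.
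> 3. After the window, draw $G_k=g\in\Gamma_k$ with probability proportional to $e^{-\beta c^\pi(g)}$.
> 4. For every link $v$, set $p_{k+1,v}=\mathrm{FS}_\eta(p_{k,v},x_{k,v})$, where
> $$x_{k,v,i}=\sum_{t\in I_k:\ G_{k,t}=v}\frac{\ell_{v,i}(t)\mathbf 1(J_v(t)=i)}{p_{k,v,i}+\eta}.$$

*Remark (Computational complexity):* The cost $c^\pi(g)$ involves only observed rates. Step 3 takes polynomial time, by dynamic programming over the slot, the link and the number of runs.

**Theorem 4.** *For $b<\infty$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$R^\pi(T)=O\Big(\Lambda^2\big(\sqrt{nNT}+T/\sqrt b+n^2b^2\big)\Big).$$

The quantity estimated by $x_{k,v,i}$ is $\lambda_{k,v,i}=\sum_{t\in I_k:\,G_{k,t}=v}\ell_{v,i}(t)$. The next lemma shows that selecting the walk inflates the estimate by only a factor $e^{2\beta}$, however rarely channel $i$ is used.

**Lemma 6.** *Conditionally on the history before window $k$, the variable $\exp(\eta x_{k,v,i}-\eta e^{2\beta}\lambda_{k,v,i})$ has mean at most one.*

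*Proof:* Condition on this history, and write $p=p_{k,v,i}$ and $\ell_t=\ell_{v,i}(t)$. For $U\subseteq I_k$, let $E_U$ be the event that $J_v(t)=i$ for all $t\in U$.

Resetting these choices to $i$ changes the cost of each walk by at most $|U|$. It therefore changes each probability in Step 3 by a factor of at most $e^{2\beta|U|}$. By independence, the reset array of choices has the law of the original array conditioned on $E_U$. Hence
$$\mathbb P(G_k=g,\,E_U)\le(pe^{2\beta})^{|U|}\,\mathbb P(G_k=g).$$
Let $V=\{t:g_t=v\}$. Applying (3) on each slot and expanding the product gives
$$\begin{aligned}\mathbb E\big[\mathbf 1(G_k=g)e^{\eta x_{k,v,i}}\big]&\le\sum_{U\subseteq V}\mathbb P(G_k=g,E_U)\prod_{t\in U}\frac{\eta\ell_t}p\\&\le\mathbb P(G_k=g)\prod_{t\in V}\big(1+\eta e^{2\beta}\ell_t\big).\end{aligned}$$
Divide by $\exp(\eta e^{2\beta}\sum_{t\in V}\ell_t)$ and sum over $g$. ∎

*Proof of Theorem 4:* The bound is trivial unless $W\le T$ and $nN\le T$, so assume both. Since $W\ge nb$, Lemma 1 shows that $\Gamma_k$ contains an optimal walk. Listing the first slot and the link of each run gives $|\Gamma_k|\le(nW)^{3W/b}$.

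With probability at least $1-\delta$, the following hold for all $k,v,i$ and all intervals $\mathcal K$ of complete windows.

- **(E1)** $\sum_{k\in\mathcal K}x_{k,v,i}\le e^{2\beta}\sum_{k\in\mathcal K}\lambda_{k,v,i}+\Lambda/\eta$.
- **(E2)** Link $v$ uses channel $i$ at most $2Wp_{k,v,i}+\Lambda$ times in window $k$.
- **(E3)** $c^\pi(G_k)\le C^\pi(I_k)+8\Lambda W/\sqrt b$.

To see this, note that each individual inequality fails with probability at most $e^{-\Lambda}$. For (E1), use Lemma 6 and Markov's inequality. For (E2), use $\mathbb Ee^B\le e^{2Wp}$ for $B\sim\mathrm{Bin}(W,p)$. For (E3), the sampled cost exceeds the minimum by more than $r$ with probability at most $|\Gamma_k|e^{-\beta r}$. There are at most $3nNT^2$ inequalities in total.

Fix $\mathcal K$ and $\sigma$. Below, all sums over $k$ range over $\mathcal K$. We have $e^{2\beta}\le1+2/\sqrt b\le3$ and $\sum_{v,i}\lambda_{k,v,i}\le NW$. Thus (E1) gives
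$$\Sigma:=\sum_{k,v,i}x_{k,v,i}\le3NT+\frac{nN\Lambda}\eta.$$
By (E2), $p_{k,v,i}x_{k,v,i}\le2Wp_{k,v,i}+\Lambda$. Also, $\sum_{v,i}p_{k,v,i}x_{k,v,i}\le W$, because the walk visits one link per slot. Therefore
$$\sum_{k,v,i}p_{k,v,i}x_{k,v,i}^2\le2WT+\Lambda\Sigma.$$

The difference in cost along the sampled walk is exactly
$$c^\sigma(G_k)-c^\pi(G_k)=\sum_v\Big(\sum_i(p_{k,v,i}+\eta)x_{k,v,i}-\lambda_{k,v,\sigma_v}\Big).$$
Sum over $k$, and apply Lemma 2 and (E1) at each link with $i=\sigma_v$. Since $\sum_{k,v}\lambda_{k,v,\sigma_v}\le T$ and $\Lambda\ge2$,
$$\begin{aligned}\sum_k\big(c^\sigma(G_k)-c^\pi(G_k)\big)&\le\frac{2n\Lambda}\eta+\eta WT+\eta\Lambda\Sigma+\frac{2T}{\sqrt b}\\&\le5\Lambda\sqrt{n(W+N)T}+nN\Lambda^2+\frac{2T}{\sqrt b}.\end{aligned}$$

Now use $C^\sigma(I_k)\le c^\sigma(G_k)$, together with (E3), (6) and (2). This gives
$$R^\pi(T)\le5\Lambda\sqrt{n(W+N)T}+nN\Lambda^2+(8\Lambda+3)\frac T{\sqrt b}+2W.$$
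Finally, $nN\le\sqrt{nNT}$ and $W\le2nb^{3/2}$. The AM–GM inequality gives $\sqrt{nWT}\le T/\sqrt b+n^2b^2$, which proves the theorem. ∎

*Proof of Theorem 1:* If $nN>T$, Theorem 3(a) gives $\mathcal R(T)=\Theta(T)$. Assume now that $nN\le T$.

If $T\le b$, the lower bound follows from Theorem 3(a). Otherwise, take $m=\lceil\log_N(T/b)\rceil$, which lies in $[1,n-1]$. Then $N^m\ge T/b$ and $m\ln N\le2\ln T$. Theorem 3(b) gives
$$\mathcal R(T)=\Omega\Big(\frac{T}{\sqrt b\,\ln^{7/2}T}\Big).$$
Together with Theorem 3(a), this proves the lower bound.

For the upper bounds, take $\delta=1/T$, so that $\Lambda=O(\ln T)$, and recall that $R^\pi(T)\le T$. Theorem 2 gives $\tilde O(\sqrt N\Phi)$ in all cases, and $\tilde O(\Phi)$ if $T\le nb$. Theorem 4 gives $\tilde O(\Phi)$ if $T\ge n^2b^{5/2}$. ∎

*Remark (Longer horizons):* An exponential restriction on $T$ in Theorem 1 is necessary. Treat the $N^n$ assignments as arms, and hold one arm for each window. Its loss $1-C^\sigma(I_k)/W\in[0,1]$ is then observable. Run the learner of Algorithm 1 on these arms with
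$$W=\lceil(nb^2T/N^n)^{1/3}\rceil,\qquad\eta=\sqrt{nW/(N^nT)}.$$
For $T\ge3n^2bN^n$, we have $\eta\le N^{-n}$. Thus (4) applies, with $N^n$ in place of $N$ and $n\Lambda$ in place of $\Lambda$. Together with (6), it gives $\mathcal R(T)=\tilde O((n^2bN^n)^{1/3}T^{2/3})$. This falls below $T/\sqrt b$ once $T$ exceeds $n^2b^{5/2}N^n$ by a polylogarithmic factor.

## VI. The Full-Information Setting

Suppose now that $A(t)$ and all rates $S_{v,i}(t)$ are revealed after slot $t$. The policy can then compute $D_v^\sigma(t)$ for every $\sigma$. Switching the entire path between assignments may still cost an amount of order $b$, because their buffer levels differ. We avoid this cost by letting each link follow its own perturbed leader [18], with a perturbation shared by all links.

> **Algorithm 3: Local leaders with a shared perturbation**
>
> 1. Let $\eta=\sqrt{\ln(eN)/T}$. Draw independent exponential variables $Z_\sigma$, $\sigma\in[N]^n$, of mean $1/\eta$.
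> 2. On slot $t$, link $v$ finds the $\sigma$ that maximizes the score $D_v^\sigma(t-1)+Z_\sigma$, and uses channel $\sigma_v$.

This policy enumerates all assignments, so its running time is exponential in $n$.

**Theorem 5.** *With full feedback, Algorithm 3 satisfies $\mathbb ER^\pi(T)\le2n\sqrt{T\ln(eN)}$ for every $b$.*

*Proof:* Call a slot *close* if, at some link, the two largest scores differ by at most one. Let $H_t$ be $\max_\sigma Z_\sigma$ plus the number of close slots up to $t$. We claim that
$$D_v^\sigma(t)+Z_\sigma\le D_v^\pi(t)+H_t\qquad\text{for all }\sigma\text{ and }0\le v\le n.\tag{7}$$
This is immediate for $t=0$ and for $v=0$. Assume that it holds at time $t-1$. We show that, for every $\sigma$ and $0\le u\le n$,
$$D_u^\sigma(t-1)+Z_\sigma+s_u^\sigma(t)\le D_u^\pi(t-1)+s_u^\pi(t)+H_t.$$
If $u=0$, or if $\sigma$ leads at link $u$, the two rates agree. If the slot is close, the increase in $H_t$ covers their difference. In the remaining case, $\sigma$ trails the leader by more than one, and we apply the induction hypothesis to the leader. Adding $b(u-v)^+$ and minimizing over $u$ proves (7), by (1).

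Since $Z_\sigma\ge0$, it follows that $R^\pi(T)\le H_T$. The counters $D_v^\sigma$ do not depend on the perturbations. Also, $\mathbb P(Z_\sigma>z+1)\ge e^{-\eta}\mathbb P(Z_\sigma>z)$ for every real $z$. Condition on the other perturbations and sum over the possible leaders. This shows that, at a given link and slot, the lead exceeds one with probability at least $e^{-\eta}$. Hence a slot is close with probability at most $n\eta$, and
$$\mathbb EH_T\le\frac{1+n\ln N}\eta+n\eta T\le2n\sqrt{T\ln(eN)}.\qquad\blacksquare$$

## VII. Conclusion

The square-root queue length regret of a single link extends to a path if the relay buffers are infinite or the feedback is complete. With finite buffers and bandit feedback, the minimax excess backlog per slot is $\tilde\Theta(1/\sqrt b)$ throughout the range $nNb+n^2b^{5/2}\le T\le bN^{n-1}$. In this range, buffers of size $\tilde\Theta(1/\epsilon^2)$ are necessary and sufficient to lose at most $\epsilon$ per slot.

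Two questions remain open. For large $N$ and $nb<T<n^2b^{5/2}$, our bounds can differ by a factor of up to $\sqrt N$. For $T>bN^{n-1}$, we have shown that the regret eventually becomes sublinear, but we have not determined its order.

## VIII. Appendix

*Proof of Lemma 1:* Expand (1) backwards from $D_n(t)$. The first step has no buffer term, because $(u-n)^+=0$. Choosing a link $u$ on slot $\tau$ sets $g_\tau=u$ and contributes $s_u(\tau)$. For $\tau<t$, it also contributes $b(g_\tau-g_{\tau+1})^+$. The expansion ends at the first slot $t'$ on which $u=0$ is chosen, or at $t'=0$. The remaining term is then $D_0(t')$. This proves (a).

A constant walk costs at most $|I|$. Hence the total descent of an optimal walk is at most $|I|/b$. Its total ascent exceeds its total descent by at most $n-1$. It therefore changes links at most $n-1+2|I|/b$ times, which proves (b). ∎

*Proof of Lemma 2:* Use $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\ln z\le z-1$ to bound the denominator of the update. This gives
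$$\ln\frac{p_{k+1,i}}{p_{k,i}}\ge\ln\Big(1-\frac1T\Big)+\eta\big(\langle p_k,x_k\rangle-x_{k,i}\big)-\frac{\eta^2}2\sum_jp_{k,j}x_{k,j}^2.$$
Sum over $k\in\mathcal K$. The left-hand side telescopes to at most $\ln(NT)$, since all probabilities lie in $[1/(NT),1]$. The result follows from $(1-1/T)^T\ge1/4$. ∎
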